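# Confidence Bounds in Tree MDPs by Summing over Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Tree Markov Decision Problem (T-MDP), each state has a unique path from the root, so an episode played with one policy supplies data about many others. Shah, Anandanarayanan, Moharir and Kalyanakrishnan (AAMAS 2026) base their learning algorithms on confidence bounds computed from such shared data. Their proof of these bounds uses negative cylinder dependence, a comparison with independent variables, and Bernstein's inequality. We give a short, self-contained proof that needs none of the three. Grouped by episode, the rescaled estimate is a sum of variables in $[0,1]$ whose conditional means have a fixed total, and one application of Markov's inequality then handles both tails. The proof also lowers the constant in the confidence width from $8/3$ to $2$, which is optimal.

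## 1 Introduction

An agent with perfect recall that repeatedly faces a stationary opponent is learning in an MDP whose states form a tree. Shah et al. [1] show that the bandit algorithms LUCB [2] and UCB [3] can be run on such a problem with policies as arms. There are exponentially many policies, but all their values can be estimated from two counters per terminal state.

The main theorem of [1] (Theorem 2 there) gives confidence bounds for these estimates, and the PAC and regret guarantees are derived from it. Its difficulty is that the data are dependent: one episode tests many terminal states, and the learner chooses adaptively which ones. The proof in [1] assigns a Bernoulli variable to each test of each terminal state, and studies the joint law of these variables.

In this paper, we assign one variable to each *episode*. Dependence within an episode is then harmless, because an episode ends in only one terminal state. Dependence across episodes is handled by conditioning on the past, in the classical manner of Freedman [4]. Our contributions are

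1. a short proof of the confidence bounds that invokes no concentration inequality other than Markov's (Section 3.2); and
2. from the same proof, the optimal constant in the confidence width (Section 3.3).

Section 4 confirms that the sample-complexity and regret bounds of [1] follow from our statement. It plays no part in the proof of the main theorem. We first fix notation, which follows [1].

## 2 Problem Description

### 2.1 Tree Markov Decision Problems

A T-MDP has finite sets $\mathcal S$, $\Sigma$ and $\mathcal A$ of non-terminal states, terminal states and actions. Taking action $a$ in state $s$ leads to $s'$ with probability $p(s,a,s')$. Exactly one state-action path joins the root $s_1$ to any given state. Rewards are known, and the discounted return $\rho(\sigma)$ along the path to $\sigma\in\Sigma$ lies in $[0,1]$.

Let $\Pi$ be the set of policies $\pi:\mathcal S\to\mathcal A$. The value $V(\pi)\in[0,1]$ is the expected return of $\pi$ from $s_1$. We fix a policy $\pi^\star$ of maximum value.

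### 2.2 On-line Learning Problems

The learner does not know $p$. On episode $k=1,2,\dots$ it chooses a policy $\pi^k$, using its past observations and possibly its own randomness, and follows it from $s_1$ to a terminal state $\sigma^k$. For the analysis, a learner that has stopped continues with an arbitrary policy.

In the *PAC* setting, the learner is given $\epsilon,\delta\in(0,1)$. It must stop and, with probability at least $1-\delta$, return a policy of value at least $V(\pi^\star)-\epsilon$. In the *regret* setting, it seeks to minimise $R_T=\sum_{k=1}^T\big(V(\pi^\star)-\mathbb E[V(\pi^k)]\big)$.

## 3 Confidence Bounds on $V(\pi)$

### 3.1 Bottom-up View of $V(\pi)$

For $\sigma\in\Sigma$, let $q(\sigma)$ be the product of the transition probabilities on the path to $\sigma$. Let $X(\pi)$ be the set of terminal states whose paths use only actions prescribed by $\pi$. We say that episode $k$ *plays* each $\sigma\in X(\pi^k)$.

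An episode ends at $\sigma$ exactly when it follows the unique path to $\sigma$. Thus, writing $\mathbb P_k$ and $\mathbb E_k$ for conditioning on everything up to and including the choice of $\pi^k$,

$$
\mathbb P_k\{\sigma^k=\sigma\}=q(\sigma)\,\mathbf 1\{\sigma\in X(\pi^k)\},
\qquad
V(\pi)=\sum_{\sigma\in X(\pi)}q(\sigma)\rho(\sigma).
\tag{1}
$$

### 3.2 Upper and Lower Confidence Bounds

Among the episodes before the $t$-th, let $n^t(\sigma)$ count those that play $\sigma$, and let $n^t_+(\sigma)$ count those that reach it. Put $n^t(\pi)=\min_{\sigma\in X(\pi)}n^t(\sigma)$. When $n^t(\pi)\ge1$, the estimate and confidence bounds of [1] are

$$
\widehat V^t(\pi)=\sum_{\sigma\in X(\pi)}\rho(\sigma)\frac{n^t_+(\sigma)}{n^t(\sigma)},
\qquad
\beta(m,\delta)=\sqrt{\frac{8}{3m}\ln\frac1\delta},
$$

$$
\mathrm{ucb}^t(\pi,\delta)=\widehat V^t(\pi)+\beta(n^t(\pi),\delta),
\qquad
\mathrm{lcb}^t(\pi,\delta)=\min\{\widehat V^t(\pi),1\}-\beta(n^t(\pi),\delta).
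$$

**Theorem 1 (Confidence bounds).** *Fix any algorithm, a policy $\pi$, an integer $t\ge1$, and positive integers $(n_\sigma)_{\sigma\in X(\pi)}$ with minimum $m$. Let $E$ be the event that $n^t(\sigma)\ge n_\sigma$ for all $\sigma\in X(\pi)$. On $E$, let $h_\sigma$ be the number of the first $n_\sigma$ plays of $\sigma$ that reach $\sigma$, and let $\widetilde V=\sum_{\sigma\in X(\pi)}\rho(\sigma)h_\sigma/n_\sigma$. Then for every $\epsilon>0$,*

$$
\begin{aligned}
\mathbb P\{E,\ \widetilde V\le V(\pi)-\epsilon\}&\le e^{-m\epsilon^2/2},\\
\mathbb P\{E,\ \min\{\widetilde V,1\}\ge V(\pi)+\epsilon\}&\le e^{-m\epsilon^2/2}.
\end{aligned}
\tag{2}
$$

*In particular, let $C$ be the event that $n^t(\sigma)=n_\sigma$ for all $\sigma\in X(\pi)$. Then for every $\delta\in(0,1)$,*

$$
\mathbb P\{C,\ V(\pi)\ge \mathrm{ucb}^t(\pi,\delta)\}\le\delta^{4/3},
\qquad
\mathbb P\{C,\ V(\pi)\le \mathrm{lcb}^t(\pi,\delta)\}\le\delta^{4/3}.
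\tag{3}
$$

Statement (3) is Theorem 2 of [1], with $\delta$ improved to $\delta^{4/3}$. The proof has three steps, in which we abbreviate $V(\pi)$ to $V$.

#### 3.2.1 $\widetilde V$ as a sum over episodes

Let $A_k=\{\sigma\in X(\pi)\cap X(\pi^k): n^k(\sigma)<n_\sigma\}$ be the set of terminal states for which episode $k$ supplies a sample to $\widetilde V$. This set is determined once $\pi^k$ is chosen. Define

$$
W_k=\sum_{\sigma\in A_k}\frac{m\rho(\sigma)}{n_\sigma}\,\mathbf 1\{\sigma^k=\sigma\},
\qquad
\mu_k=\mathbb E_k[W_k]=\sum_{\sigma\in A_k}\frac{m\rho(\sigma)}{n_\sigma}\,q(\sigma).
$$

Every coefficient $m\rho(\sigma)/n_\sigma$ lies in $[0,1]$, and at most one indicator is non-zero, so $W_k\in[0,1]$. On $E$, each $\sigma\in X(\pi)$ belongs to exactly $n_\sigma$ of the sets $A_1,\dots,A_{t-1}$, namely those of its first $n_\sigma$ plays. Hence, by (1),

$$
\sum_{k<t}W_k=m\widetilde V
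\quad\text{and}\quad
\sum_{k<t}\mu_k=mV
\qquad\text{on }E.
\tag{4}
$$

#### 3.2.2 An exponential moment

Fix $\lambda\in\mathbb R$. Since $W_k\in[0,1]$, convexity gives $e^{\lambda W_k}\le 1+(e^\lambda-1)W_k$. Therefore

$$
\mathbb E_k[e^{\lambda W_k}]\le 1+(e^\lambda-1)\mu_k\le \exp\big((e^\lambda-1)\mu_k\big).
$$

So each factor of

$$
M=\prod_{k<t}\exp\big(\lambda W_k-(e^\lambda-1)\mu_k\big)
$$

has conditional mean at most $1$. Removing the factors from last to first gives $\mathbb E[M]\le1$.

#### 3.2.3 Final step

By Taylor's theorem, $e^\lambda-1-\lambda=\frac{\lambda^2}{2}e^\xi$ for some $\xi$ between $0$ and $\lambda$. On $E$, (4) therefore gives

$$
\frac{\ln M}{m}=\lambda\widetilde V-(e^\lambda-1)V=\lambda(\widetilde V-V)-\frac{\lambda^2}{2}\,Ve^{\xi}.
$$

- For the first event in (2), take $\lambda=-\epsilon$. Then $Ve^\xi\le V\le1$.
- For the second, take $\lambda=\epsilon$. The event is empty unless $V\le1-\epsilon$, and then $Ve^\xi\le(1-\epsilon)e^\epsilon\le1$.

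In both cases $\lambda(\widetilde V-V)\ge\epsilon^2$ on the event in question, so $M\ge e^{m\epsilon^2/2}$ there. Markov's inequality proves (2).

Finally, $C\subseteq E$, and on $C$ we have $\widehat V^t(\pi)=\widetilde V$ and $n^t(\pi)=m$. Taking $\epsilon=\beta(m,\delta)$ makes $e^{-m\epsilon^2/2}=\delta^{4/3}$, which proves (3). ∎

### 3.3 Remarks on the Statement

**The prescribed counts.** Theorem 2 of [1] prescribes the play counts and supposes that the run realises them. Its proof concerns the first $n_\sigma$ plays of each $\sigma$, as in (2). Its application, a union bound over count sequences, concerns the joint events in (3). Theorem 1 covers both forms. If the counts are not random, $C$ is the sure event.

One cannot instead *condition* on $C$, because that statement is false. Suppose $\pi$ takes a root action that ends the episode with return $0$ or $1$, each with probability $1/2$. Let the learner play $\pi$ until it first sees return $1$, and another action afterwards. Given that $n^{m+1}(\pi)=m$, the estimate is at most $1/m$. For large $m$, the upper confidence bound then fails with conditional probability $1$.

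**The optimal constant.** By (2), the width $\sqrt{(c/m)\ln(1/\delta)}$ has mistake probability at most $\delta$ when $c=2$. No smaller $c$ works for this estimator.

To see this, let action $a$ at the root lead uniformly to one of $u_1,\dots,u_K$. At each $u_j$, let actions $a$ and $b$ each lead to a single terminal state of return $1$. Let $\pi$ always take $a$, so that $V(\pi)=1$. For each $j$, the learner plays $m$ times the policy that takes $a$ at the root and at $u_j$, and $b$ elsewhere. All counts on $X(\pi)$ then equal $m$, and $m\widetilde V\sim\mathrm{Binomial}(Km,1/K)$.

If $c$ is valid, choosing $\delta=e^{-x^2/c}$ gives $\mathbb P\{\sqrt m(\widetilde V-1)\le-x\}\le e^{-x^2/c}$ for all $x>0$. Let $m\to\infty$ and then $K\to\infty$. The central limit theorem gives $\Phi(-x)\le e^{-x^2/c}$, where $\Phi$ is the standard normal distribution function. Since $\ln\Phi(-x)\sim-x^2/2$ as $x\to\infty$, we must have $c\ge2$.

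## 4 Algorithms and Analysis

We now recover the guarantees for the two algorithms of [1]. Assume $|\mathcal A|\ge2$, since otherwise there is nothing to learn. Both algorithms proceed in rounds, and we drop the time superscript on counts and estimates. While some terminal state is unplayed, a round consists of one episode that plays such a state. We call these rounds *initial*.

Put $\Delta_\pi=V(\pi^\star)-V(\pi)$ for $\pi\ne\pi^\star$, and $\Delta_{\pi^\star}=\min_{\pi\ne\pi^\star}\Delta_\pi$.

### 4.1 LUCB-T for PAC Setting

In a non-initial round $t$, LUCB-T computes bounds with mistake probability $\delta_L(t)=\delta/(3|\Pi|t^{|\Sigma|+4})$. It picks $\pi_1$ maximising $\widehat V$, and $\pi_2$ maximising ucb among the other policies. It returns $\pi_1$ if $\mathrm{lcb}(\pi_1)\ge\mathrm{ucb}(\pi_2)-\epsilon$, and otherwise plays both. Define

$$
\Delta^\epsilon_\pi=\max\{\Delta_\pi,\epsilon\},\qquad
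\Delta^\epsilon_\sigma=\min_{\pi:\,\sigma\in X(\pi)}\Delta^\epsilon_\pi,\qquad
G=\sum_{\sigma\in\Sigma}(\Delta^\epsilon_\sigma)^{-2}.
$$

**Corollary 2.** *LUCB-T meets the PAC requirement, and its expected number of episodes is $O\big(G(\log\frac1\delta+|\Sigma|\log G)\big)$.*

This implies Proposition 8 and Theorem 9 of [1]. The proof is in Appendix A.

### 4.2 UCB-T for Regret-minimisation Setting

In a non-initial round $t$, UCB-T plays a policy maximising ucb at mistake probability $\delta_U(t)=1/(|\Pi|t^{|\Sigma|+4})$. Call $\pi$ *suboptimal* if $V(\pi)<V(\pi^\star)$, and let $\Sigma'$ be the union of $X(\pi)$ over suboptimal $\pi$. For $\sigma\in\Sigma'$, let $\Delta^{\min}_\sigma$ and $\Delta^{\max}_\sigma$ be the least and greatest gaps of suboptimal policies that play $\sigma$.

**Corollary 3.** *For $T\ge2$, UCB-T has regret*

$$
R_T=O\Big(\sum_{\sigma\in\Sigma'}\frac{|\Sigma|\,\Delta^{\max}_\sigma}{(\Delta^{\min}_\sigma)^2}\ln T\Big).
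$$

This implies Theorem 10 of [1]. The proof is in Appendix B.

## 5 Related Work and Discussion

The only earlier proof of these confidence bounds that we know of is that of Shah et al. [1]. It has three stages:

1. The per-play Bernoulli variables are shown to be negative cylinder dependent, by summing over the orders in which they can be generated (their Lemma 4 and Appendix B).
2. The estimate is compared with one built from independent "twins", following Panconesi and Srinivasan [5] (their Lemma 5).
3. A variance is computed and Bernstein's inequality is applied (their Lemmas 6 and 7).

Section 3.2 replaces the first two stages with the observation $W_k\in[0,1]$ and the counting identity (4). It replaces the third with the choice $\lambda=\pm\epsilon$.

Avoiding the twins also avoids a delicate point. Lemma 5 of [1] is stated as a comparison of tail probabilities, which can fail. Take one episode with three equally likely terminal states of returns $1,1,0$. The estimate is at least $1$ with probability $2/3$, whereas its twin is at least $1$ with probability $5/9$. That route has to compare moment generating functions instead, and then use the bound on them from inside the proof of Bernstein's inequality.

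The calculation in Section 3.2.2 is classical. Freedman [4] proved exponential bounds comparing a sum of dependent $[0,1]$-valued variables with the sum of their conditional means. Kuszmaul and Qi [6] give a version for adaptive adversaries, and use it to replace a combinatorial dependence argument in the analysis of work stealing. Our simplification is in the same spirit.

A T-MDP with known rewards can also be viewed as a combinatorial semi-bandit whose base arms are terminal states. In that literature, exponential supermartingales over rounds are combined with a split according to the play counts, for example by Degenne and Perchet [7] and Perrault et al. [8].

What we add is the reduction in Section 3.2.1, and the observation that the clipping already present in the lower confidence bound yields the optimal constant. The appendices follow the "needy state" arguments of [1], which descend from [2, 3].

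## 6 Conclusion and Future Work

The confidence bounds for T-MDPs rest on two facts: an episode reaches one terminal state, and prescribing the play counts fixes the sum of the conditional means. The constant in the width cannot be improved beyond $2$. The algorithms still pay for a union bound over all count sequences, and it would be useful to know how much of that cost is necessary.

## A Proof of Corollary 2

Every state-action pair has a child of its own, so $|\Sigma|\ge1+|\mathcal S|(|\mathcal A|-1)$. Hence $2\le|\Sigma|\le G$ and $\ln|\Pi|=|\mathcal S|\ln|\mathcal A|\le|\Sigma|$. Write $L_t=\ln(1/\delta_L(t))$, and let $\beta_\pi$ be the width of $\pi$ in the current round.

**Bad rounds.** Call a round *bad* if, at its start, some $\pi$ with $n(\pi)\ge1$ violates one of

$$
\begin{aligned}
&\text{(i)}\quad V(\pi)<\widehat V(\pi)+\beta_\pi,\\
&\text{(ii)}\quad \min\{\widehat V(\pi),1\}<V(\pi)+\beta_\pi,\\
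&\text{(iii)}\quad \min\{\widehat V(\pi),2\}<V(\pi)+2\beta_\pi.
\end{aligned}
$$

Otherwise call it *good*. Inequality (iii) is (ii) for the returns $\rho/2$, so Theorem 1 applies to all three.

Round $1$ is good, since all counts are zero. At most $2(t-1)$ episodes precede round $t$. For $2\le t\le7$ this gives $\beta_\pi^2\ge 8\ln t/(t-1)\ge8/t>1$, so these rounds are good as well.

For $t\ge8$, apply (2), with $2t$ in place of $t$, to each policy and each count sequence. Since $\delta_L(t)^{1/3}\le2^{-|\Sigma|}$, round $t$ is bad with probability at most

$$
3|\Pi|(2t)^{|\Sigma|}\delta_L(t)^{4/3}\le\delta t^{-4}.
$$

The total number $N$ of bad rounds thus satisfies $\mathbb E[N]\le\delta$.

**Correctness.** If the algorithm stops in a good round, every $\pi\ne\pi_1$ satisfies

$$
V(\pi)<\mathrm{ucb}(\pi)\le\mathrm{ucb}(\pi_2)\le\mathrm{lcb}(\pi_1)+\epsilon<V(\pi_1)+\epsilon .
$$

An error therefore requires $N\ge1$, which has probability at most $\delta$.

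**Sample complexity.** Consider a good, non-initial round $t$ that does not stop, and let $b=\max\{\beta_{\pi_1},\beta_{\pi_2}\}$. We claim that $\Delta^\epsilon_{\pi_i}\le7b$ for $i=1,2$.

This is trivial if $b>1/2$. Otherwise (iii) gives $\widehat V(\pi_i)<V(\pi_i)+2b\le1+2b$, so $\mathrm{lcb}(\pi_1)\ge\widehat V(\pi_1)-3b$. Failure to stop now yields

$$
\big(\widehat V(\pi_1)-\widehat V(\pi_2)\big)+\epsilon<4b .
$$

Both terms on the left are non-negative, so each is below $4b$. By (i) and the choice of $\pi_1$ and $\pi_2$,

$$
V(\pi^\star)<\mathrm{ucb}(\pi^\star)\le\widehat V(\pi_1)+b<\widehat V(\pi_i)+5b<V(\pi_i)+7b\qquad(i=1,2).
$$

At least one $\pi_i$ differs from $\pi^\star$, so $\Delta_{\pi^\star}<7b$ too. The claim follows.

Take a policy $\pi_i$ of width $b$, and let $\sigma$ be its least-played terminal state. Then

$$
n(\sigma)=\frac{8L_t}{3b^2}\le\frac{131L_t}{(\Delta^\epsilon_\sigma)^2},
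$$

and the round increases this count. An initial round increases a count that is zero. Hence, if $T$ rounds pass without stopping,

$$
T\le N+132\,G\,L_T=N+132\,G\ln\frac{3|\Pi|}{\delta}+a\ln T,
\qquad a=132\,G(|\Sigma|+4).
$$

Since $a\ln T\le T/2+a\ln(2a)$, we obtain $T\le2N+O\big(G(\log\frac1\delta+|\Sigma|\log G)\big)$. As $\mathbb E[N]\le1$, the algorithm stops almost surely. Each round has at most two episodes, so taking expectations completes the proof. ∎

## B Proof of Corollary 3

If $\Sigma'$ is empty, the regret is zero, so assume it is not. Now let $L_t=\ln(1/\delta_U(t))$, and call a round bad if (i) or (ii) fails for some policy with a positive count. By (3), round $t$ is bad with probability at most $2|\Pi|t^{|\Sigma|}\delta_U(t)=2t^{-4}$. Bad rounds therefore contribute at most $3$ to the regret.

Suppose a suboptimal $\pi$ is played in a good, non-initial round $t\le T$. We have $V(\pi^\star)<\mathrm{ucb}(\pi^\star)\le\mathrm{ucb}(\pi)$ and $V(\pi^\star)\le1$, so

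$$
V(\pi^\star)<\min\{\widehat V(\pi),1\}+\beta_\pi<V(\pi)+2\beta_\pi .
$$

Thus $n(\pi)\le11L_T/\Delta_\pi^2$. This also holds in initial rounds, where $n(\pi)=0$.

Charge each such round to a least-played $\sigma\in X(\pi)$, whose count then increases. Each $\sigma\in\Sigma'$ is charged at most $12L_T/(\Delta^{\min}_\sigma)^2$ times, at a cost of at most $\Delta^{\max}_\sigma$ each time. Hence

$$
R_T\le3+12L_T\sum_{\sigma\in\Sigma'}\frac{\Delta^{\max}_\sigma}{(\Delta^{\min}_\sigma)^2}.
$$

Every term of the sum is at least $1$, and $L_T=\ln|\Pi|+(|\Sigma|+4)\ln T=O(|\Sigma|\ln T)$. This gives the stated bound. ∎
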